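\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Ev}{\mathcal E}
\newcommand{\Es}{\mathcal E^\star}
\newcommand{\Cost}{\mathcal C}
\newcommand{\Hs}{\mathcal H}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\tc}{\tau^{\mathrm c}}
\newcommand{\tb}{\bar\tau_N}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\Jset}{\mathcal J}
\newcommand{\Tset}{\mathcal T}
\newcommand{\Yall}{\mathcal Y}
\newcommand{\Yp}{\mathcal Y_-}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Gb}{\mathbb G}
\newcommand{\Ex}{\mathbb E}
\newcommand{\tW}{\tilde W}
\newcommand{\inwords}{\noindent\emph{Interpretation.}\ }

\begin{document}

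\title{A Sharp Explanation Bound for Adaptive GNSS\\ Timing Attacks in Synchronous Islanding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A GNSS spoofer that drags the clocks of two phasor measurement units can make an islanded generator look synchronized with the grid when it is not. For a linear Gaussian model, Provan and Zhu showed that the evidence of a preplanned attack, its Kullback--Leibler divergence from normal operation, is the cost of its cheapest innocent explanation. We extend their theorem, in the same model, to spoofers that read the defender's record and randomize in secret. The signature of any such attack is the difference of two random explanations, each of which diverges from normal operation by at most a quarter of the evidence. This gives a lower bound on the evidence that reduces to their identity for preplanned attacks. In the limit of long audit windows, with a trusted phase reference as the only monitor, we obtain the exact trade-off between evidence and any convex Lipschitz damage. If an attack must reach the unsafe bias at a given frame with probability one, then, for every design, adaptivity saves no evidence when the sign of the bias is prescribed and at most $4\log2$ nats when it is free. This constant is optimal. In long windows with the reference, an island oscillator of any fixed quality cuts the saving to at most $\log2$. We also construct a single sequential detector with an explicit guarantee against all of these adaptive attacks.
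\end{abstract}

\section{Introduction}

Phasor measurement units (PMUs) stamp their readings with time from a Global Navigation Satellite System (GNSS). Whoever controls that time also controls the reported phase. In synchronous islanding, two PMUs face each other across an open breaker, and a controller aligns the phases that they report. At 50\,Hz, a disagreement of $0.56$\,ms between their clocks leaves the generator $10^\circ$ away from the grid without the controller noticing.

Provan and Zhu~\cite{pz} model the defense as an inspection game between two clock audits. Its payoff is the \emph{evidence}, the Kullback--Leibler (KL) divergence of the attacked record from a normal one. Their main theorem computes the evidence of a clock profile fixed in advance. They leave open both adaptive attacks and a detector that does not know the profile.

A spoofer that reads the reports can hide behind fluctuations that have already occurred. It can also keep its plan secret, and it can let the data decide in which direction to push. This leads to our question: \emph{how much evidence must such a spoofer leave, and can one detector collect it?}

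\emph{Approach.} We keep the linear Gaussian model, the rate limit and the payoff of~\cite{pz}, and enlarge the attacker's action set. For lower bounds, we embed the whitened record in a Brownian motion. For matching attacks, we build a filter that mirrors the load fluctuations at a vanishing cost in evidence.

\emph{Key insight.} The defender can write any attacked record as its own innovations plus a drift, and the evidence is the energy of that drift. The drift is computed from the past of the record, so it cannot anticipate the true noise either. We charge half of it to the innovations and half to the true noise. Halving a drift divides its energy by four, which is the origin of the constant~$4$ below.

\emph{Contributions.}
\begin{enumerate}
\item \emph{Evidence and paired explanations} (Theorem~\ref{thm:main}). For every design, window, controller and adaptive attack, the evidence is at least the cost of the cheapest paired explanation. For preplanned attacks this is the identity of~\cite[Thm.~1]{pz}. It yields a bound for every convex function of the signature, where~\cite{pz} has one for linear functions.
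\item \emph{An exact trade-off} (Theorem~\ref{thm:exact}). In long windows with only a trusted reference, the limiting form of that bound is attained for every convex Lipschitz damage. Knowing the true plant state gains the attacker nothing more in this limit.
\item \emph{The attacker} (Theorems~\ref{thm:br} and~\ref{thm:sharp}). For sure success at a given frame, the saving over open-loop attacks is zero with a prescribed sign and at most $4\log2$ with a free sign. No smaller constant is valid.
\item \emph{The defender} (Proposition~\ref{prop:detect} and Theorem~\ref{thm:hold}). One sequential detector covers all adaptive attacks, both signs and all times of success. In long windows with the reference, an island holdover check reduces the saving to at most $\log2$.
\end{enumerate}

\emph{Related work.} The trade-off between KL stealth and long-run mean-square damage is studied in~\cite{bai,fang}. Reversing the sign of the innovations is a known stealthy attack on remote estimators~\cite{guo}. Our mirror realizes that idea with a classical all-pass filter, because a spoofer must act before it sees the current report. Zhou and Hu~\cite{zhou} treat finite-horizon attacks that are functions of the observations, with quadratic damage; their stealth measure is the mean energy of the attack. With a secret seed, the evidence falls short of this energy by a mutual information, a classical relation for Gaussian channels~\cite{kzz}. Our main bound limits that shortfall. Smirnov~\cite{smirnov} considers an adversary that sees the whole sample before acting, for which our bound is false. The minimax test against a convex set of Gaussian means is due to Burnashev~\cite{burnashev}; see also~\cite{gjn}. Our tools are F\"ollmer's drift~\cite{follmer} and the Bou\'e--Dupuis formula~\cite{bd,hw}. Proving inequalities by averaging drifts goes back to Borell~\cite{borell} and Lehec~\cite{lehec}, and Lassalle~\cite{lassalle} relates F\"ollmer's drift to causal couplings. To our knowledge, the splitting in Lemma~\ref{lem:split} and the sharp bounds drawn from it are new.

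\subsection{Notation and conventions}

We write $|x|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $\|X\|$ for the supremum norm of a path. $\Phi$ is the standard normal distribution function, $z_p=\Phi^{-1}(p)$, and $I$ is mutual information. Logarithms are natural. For a continuous real process $X$ on $[0,T]$, $\Hs(X)$ is the divergence of its law from Wiener measure. Filtrations are augmented, a \emph{drift} $\mu$ is a progressively measurable process with $\Ex\int_0^T\mu^2<\infty$, and $\int\mu$ inside a path expression is $t\mapsto\int_0^t\mu$. We use the following facts.
\begin{enumerate}
\item[(F1)] \emph{Basic rules}~\cite{de}. The divergence obeys the chain rule, does not increase under a measurable map, and is jointly lower semicontinuous under weak convergence on a Polish space. Hence $I$ is lower semicontinuous too.
\item[(F2)] \emph{Variational bound}~\cite{de}. $\Ex_1f\le\KL(\Pb_1\Vert\Pb_0)+\log\Ex_0e^f$. In particular, $\Pb_1(A)\log(1/\Pb_0(A))\le\KL(\Pb_1\Vert\Pb_0)+\log2$.
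\item[(F3)] \emph{Cost of a drift}~\cite[Prop.~1]{lehec}. If $B$ is a Brownian motion and $\mu$ a drift for the same filtration, then $\Hs(B+\int\mu)\le\frac12\Ex\int_0^T\mu^2$.
\item[(F4)] \emph{F\"ollmer's drift}~\cite{follmer},~\cite[Thm.~2]{lehec}. If $\Hs(X)<\infty$, then $X=B+\int\mu$ for a Brownian motion $B$ and a drift $\mu$ in the filtration of $X$, with $\Hs(X)=\frac12\Ex\int_0^T\mu^2$.
\item[(F5)] \emph{Bou\'e--Dupuis formula}~\cite{bd},~\cite[Thm.~1.1]{hw}, rescaled. If $f(2B)$ and $e^{f(2B)/4}$ are integrable, then
\[
4\log\Ex e^{f(2B)/4}=\sup_\mu\Ex\Big[f\big(2B+\textstyle\int\mu\big)-\frac12\int_0^T\mu^2\Big],
\]
where $\mu$ ranges over the drifts in the filtration of $B$.
\end{enumerate}

\section{The Inspection Game}\label{sec:game}

Frames have length $T_s$. The utility PMU ($i=r$) and the island PMU ($i=g$) are audited at frames $0$ and $N$. The defender's record $\Yall=(\Yp,Y)$ consists of a finite past $\Yp$ and the readings $Y$ of frames $0,\dots,N-1$. A \emph{profile} $\tau\in\R^{2N}$ lists the clock biases $\tau_{i,k}$, $1\le k\le N$. We set $\tau_{i,k}=0$ for $k\le0$, and every profile obeys the rate limit
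\begin{equation}\label{eq:rate}
|\tau_{i,k+1}-\tau_{i,k}|\le\Delta .
\end{equation}
The differential bias is $D_k=\tau_{r,k}-\tau_{g,k}$. Reconnection at frame $k$ is unsafe if $|D_k|\ge\tc$, where $\tc>0$ is given.

\begin{definition}[Adaptive inspection game]\label{def:game}
\leavevmode
\begin{enumerate}
\item \emph{Defender's action.} The defender announces a \emph{design}: a set $\Jset\subseteq\{r,g,e\}$ of monitors and their precisions.
\item \emph{Attacker's action.} An \emph{attack} $\pi$ consists of a secret \emph{seed} $S$, a random element of a Polish space independent of the model, and Borel rules that choose $(\tau_{r,k+1},\tau_{g,k+1})$ for $0\le k<N$, subject to~\eqref{eq:rate}.
\item \emph{Information.} The attack is \emph{open loop} if $\tau$ is deterministic. It is \emph{adaptive} if the rule for $\tau_{i,k+1}$ reads only $S$ and the record through frame $k-1$. It is an \emph{insider} attack if that rule reads $S$, the initial states, the oscillator offsets and all disturbances and noises through frame $k$.
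\item \emph{Payoff.} The attacker pays $\Ev(\pi)=\KL(\Pb^\pi\Vert\Pb^0)$, where $\Pb^\pi$ and $\Pb^0$ are the laws of $\Yall$ under $\pi$ and without attack.
\end{enumerate}
\end{definition}

Let $\Es(N)$ be the least evidence of an open-loop attack with $D_N\ge\tc$. It is finite exactly when $2N\Delta\ge\tc$. Scaling a profile down lowers its evidence, so this is the value that~\cite{pz} defines with $D_N=\tc$.

\subsection{Remarks on the game}

\emph{Information.} The frequency report of frame $k$ already contains $\tau_{i,k+1}$. An adaptive attacker therefore sees every report that precedes its move. Every adaptive attack is also an insider attack.

\emph{The sign.} In open loop, $\tau$ and $-\tau$ leave the same evidence, so the sign of $D_N$ may be fixed. We shall see that it matters for adaptive attacks.

\emph{Roadmap.} Section~\ref{sec:model} recalls the model. Section~\ref{sec:evidence} proves the main bound and its exactness in long windows. Sections~\ref{sec:attacker} and~\ref{sec:design} treat the two players, and Section~\ref{sec:case} revisits the case study of~\cite{pz}.

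\section{The Model Behind the Game}\label{sec:model}

The model in this section is that of~\cite{pz}.

\subsection{The island, the reports and the monitors}

Side $i$ has state $x_{i,k}=(\theta_{i,k},\nu_{i,k})^\top$, its phase and frequency deviation. The utility obeys $\theta_{r,k+1}=\theta_{r,k}+2\pi T_s\nu_{r,k}$ and $\nu_{r,k+1}=\nu_{r,k}+w_k$. With load $d_k$ and command $u_k$, the island obeys $x_{g,k+1}=A_gx_{g,k}+b_g(u_k+d_k)$, where
\begin{equation}\label{eq:isl}
A_g=\begin{pmatrix}1&2\pi\beta\\0&\rho\end{pmatrix},\qquad
b_g=\begin{pmatrix}2\pi(T_s-\beta)\\1-\rho\end{pmatrix},
\end{equation}
$\rho=e^{-T_s/T_g}$, $\beta=T_g(1-\rho)$ and $T_g>0$. The controller is \emph{admissible}: $u_k$ is a Borel function of the record through frame $k$.

Let $f_0$ be the nominal frequency, $\omega_0=2\pi f_0$ and $\gamma_{i,k}=(\tau_{i,k+1}-\tau_{i,k})/T_s$. In frame $k$, PMU $i$ reports
\[
\theta_{i,k}-\omega_0\tau_{i,k}+v_{i,k}\quad\text{and}\quad\nu_{i,k}-f_0\gamma_{i,k}+v'_{i,k}.
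\]
If $i\in\Jset\cap\{r,g\}$, a \emph{holdover check} reads $o_{i,k}=\tau_{i,k}+\delta_ikT_s+n_{i,k}$ during the window, where $\delta_i$ is the offset of a local oscillator. If $e\in\Jset$, a \emph{trusted reference} reads $\theta_{r,k}+e_k$.

\begin{assumption}[Linear Gaussian model]\label{as:model}
These equations hold exactly. The initial states, the $\delta_i$ and all samples of $w,d,v,v',n,e$ are independent and Gaussian. The offsets and samples are centered, with positive variances that do not depend on $k$; those of $d_k$, $\delta_i$ and $n_{i,k}$ are $q_d$, $\sigma_i^2$ and $\sigma_o^2$. The initial states have the steady-state prediction covariances of the Kalman filter.
\end{assumption}

This assumption is in force throughout.

\subsection{The record}

Order the $m=N(4+|\Jset|)$ entries of $Y$ by frame. Subtract from $Y$ its prediction from $\Yp$ and its response to the commands of the window. By~\cite[Sec.~IV-B]{pz}, what remains is
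\[
Z=F\eta+\varepsilon+G\tau .
\]
The nuisance $\eta$ lists the prediction errors of the states at frame $0$, the disturbances $w_k,d_k$ for $0\le k\le N-2$, and the offsets. The vector $\varepsilon$ lists the measurement noises, and $G\tau$ is the \emph{signature}. The pair $(\eta,\varepsilon)$ is independent of $(S,\Yp)$ and has law $\Gb=\N(0,\mathrm{diag}(P,R))$, with $P$ and $R$ positive definite.

Let $K$ be the lower triangular Cholesky factor of $R+FPF^\top$. The \emph{whitened record} is
\begin{equation}\label{eq:white}
\zeta=K^{-1}Z=\xi+s(\tau),\qquad s(\tau)=K^{-1}G\tau,
\end{equation}
where $\xi\sim\N(0,I_m)$ is independent of $(S,\Yp)$. Given $\Yp$, the first $n$ frames of $Y$ and of $\zeta$ determine each other, because commands act only on later frames. The first $n$ frames of~\eqref{eq:white} form the whitened record of a window of length $n$. Frame $k$ of $s(\tau)$ involves only biases up to frame $k+1$. Hence, under an adaptive attack,
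\begin{equation}\label{eq:causal}
s_j(\tau)\ \text{is a function of}\ (S,\Yp,\zeta_1,\dots,\zeta_{j-1}),
\end{equation}
and so, by induction, of $(S,\Yp,\xi_1,\dots,\xi_{j-1})$.

Theorem~1 of~\cite{pz} states that an open-loop attack has evidence $Q(\tau)=\frac12|s(\tau)|^2=\frac12\tau^\top M\tau$, with $M$ positive definite, and that
\begin{equation}\label{eq:pz}
2Q(\tau)=\min_\eta\big\{\|G\tau-F\eta\|^2_{R^{-1}}+\|\eta\|^2_{P^{-1}}\big\}.
\end{equation}

\section{The Evidence of an Adaptive Attack}\label{sec:evidence}

\subsection{Warm-up: one measurement}

Suppose that a number $\xi\sim\N(0,1)$ must be moved by $a>0$ in either direction. A preplanned shift leaves the evidence $a^2/2$. An attacker that sees $\xi$ first can report $\xi-a\,\mathrm{sgn}\,\xi$. Conditioning on the sign and using the convexity of the divergence, its evidence is at most
\[
a^2/2-a\sqrt{2/\pi}+\log2 .
\]
The saving grows without bound in $a$. A bound on what an adaptive attacker saves must therefore use causality.

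\subsection{The evidence bounds the cost of a paired explanation}

\begin{definition}[Paired explanation]
A \emph{paired explanation} of an attack consists of random vectors $(\eta^+,\varepsilon^+)$ and $(\eta^-,\varepsilon^-)$, defined jointly with $\tau$, such that
\[
G\tau=(F\eta^++\varepsilon^+)-(F\eta^-+\varepsilon^-)\quad\text{almost surely}.
\]
If their laws are $\Gb^+$ and $\Gb^-$, its \emph{cost} is $2\KL(\Gb^+\Vert\Gb)+2\KL(\Gb^-\Vert\Gb)$. Let $\Cost(\pi)$ be the infimum of these costs.
\end{definition}

The number $\Cost(\pi)$ depends only on the law of $\tau$. An explanation in~\eqref{eq:pz} gives a paired one of the same cost: draw one sample from $\Gb$, and shift it by plus and minus half of $(\eta,G\tau-F\eta)$. For convex $f:\R^m\to\R$, put
\[
\Upsilon(f)=4\log\Ex\exp\big(f(2\xi)/4\big)\in(-\infty,\infty].
\]

\begin{theorem}[Evidence of an adaptive attack]\label{thm:main}
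For every $N$, every design, every admissible controller and every adaptive attack $\pi$:
\begin{enumerate}
\item[(a)] \emph{Controller invariance.} $\Ev(\pi)=\Ex Q(\tau)-I(S;\Yall)$. The pairs (law of $\tau$, evidence) that adaptive attacks can produce are the same for all admissible controllers.
\item[(b)] \emph{Explanation cost.} Some paired explanation has $\KL(\Gb^\pm\Vert\Gb)\le\Ev(\pi)/4$ for both signs, and
\begin{equation}\label{eq:chain}
Q(\Ex\tau)\le\Cost(\pi)\le\Ev(\pi)\le\Ex Q(\tau).
\end{equation}
\item[(c)] \emph{Convex bounds.} For every convex $f:\R^m\to\R$,
\begin{equation}\label{eq:convex}
\Ev(\pi)\ge\Cost(\pi)\ge\Ex f\big(s(\tau)\big)-\Upsilon(f).
\end{equation}
\item[(d)] \emph{One statistic.} Let $f$ be convex and $C^2$, with bounded first and second derivatives. There is a randomized statistic $\Lambda$ of the record, which does not depend on $\pi$, such that $\Ex^0e^\Lambda=1$ and $\Ex^\pi\Lambda\ge\Ex f(s(\tau))-\Upsilon(f)$.
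\end{enumerate}
\end{theorem}

\inwords For an open-loop attack the two ends of~\eqref{eq:chain} agree, and we recover the identity of~\cite{pz}. Linear $f$ in~\eqref{eq:convex} gives the lower bounds of~\cite{pz}. These see only the mean profile, which vanishes when the attacker picks its sign symmetrically. A convex $f$ also sees the spread of the profile. Part (d) says that the defender can collect the guaranteed evidence without knowing the attack.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Compare the law of $(S,\Yall)$ under $\pi$ with the product of the law of $S$ and $\Pb^0$. The pair $(S,\Yp)$ has the same law under both. By~\eqref{eq:causal}, given this pair and $\zeta_1,\dots,\zeta_{j-1}$, the entry $\zeta_j$ is $\N(s_j(\tau),1)$ under the first and $\N(0,1)$ under the second. By the chain rule, the divergence is $\frac12\Ex|s(\tau)|^2$, which is finite by~\eqref{eq:rate}. Conditioning on $\Yall$ first, the same divergence is $\Ev(\pi)+I(S;\Yall)$.

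The adaptive attacks are exactly the rules that read $S$, $\Yp$ and the earlier frames of $\zeta$. Removing the response to past commands maps $\Yp$ bijectively to the past record with zero commands. In these coordinates, the controller appears neither in~\eqref{eq:white} nor in the law of the past.
\end{proof}

Part (b) rests on the following lemma.

\begin{lemma}[Splitting]\label{lem:split}
Let $W$ be a Brownian motion on $[0,T]$ for some filtration. Let $\tW$ be continuous and adapted to that filtration, with $\Hs(\tW)<\infty$. Then $\tW-W=X^+-X^-$ for two processes with $\Hs(X^\pm)\le\Hs(\tW)/4$.
\end{lemma}

\begin{proof}
Write $\tW=B+\int\mu$ as in (F4), and set
\[
X^+=B+\tfrac12\textstyle\int\mu,\qquad X^-=W-\tfrac12\int\mu .
\]
Their difference is $\tW-W$. Apply (F3) to $X^+$ in the filtration of $\tW$, where $B$ is a Brownian motion. Apply it to $X^-$ in the given filtration, where $W$ is a Brownian motion and $\mu$ is still a drift. Both bounds equal $\frac18\Ex\int_0^T\mu^2=\Hs(\tW)/4$.
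\end{proof}

\emph{Embedding the record.} Draw standard Brownian bridges $b^1,\dots,b^m$ on $[0,1]$, independent of each other and of everything else. For $t\in[j-1,j]$, set
\begin{equation}\label{eq:embed}
\tW_t=\zeta_1+\dots+\zeta_{j-1}+(t-j+1)\zeta_j+b^j_{t-j+1}.
\end{equation}
Define $W$ in the same way from $\xi$ and the same bridges. Then $W$ is a Brownian motion on $[0,m]$ for the filtration generated by $S$, $\Yp$ and $W$. The path $\tW-W$ has slope $s_j(\tau)$ on $(j-1,j)$. By~\eqref{eq:causal} this slope is known at time $j-1$, so $\tW$ is adapted. For a path $X$, let $X^{[t]}\in\R^m$ have the entries $X_{\min(j,t)}-X_{\min(j-1,t)}$. Thus $(\tW-W)^{[m]}=s(\tau)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Without attack, \eqref{eq:embed} is a Brownian motion, so $\Hs(\tW)\le\Ev(\pi)$ by (F1). Take $X^\pm$ from Lemma~\ref{lem:split}, and let $y^\pm=(X^\pm)^{[m]}$. Then $s(\tau)=y^+-y^-$, and each $y^\pm$ has divergence at most $\Ev(\pi)/4$ from $\N(0,I_m)$. Under $\Gb$, the vector $K^{-1}(F\eta+\varepsilon)$ is standard normal. Draw $(\eta^\pm,\varepsilon^\pm)$ from the conditional law of $\Gb$ given that this vector equals $y^\pm$. By the chain rule, the divergences do not change. This is the paired explanation in (b), and it shows $\Cost(\pi)\le\Ev(\pi)$.

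For (c), take any paired explanation of finite cost, and put $y^\pm=K^{-1}(F\eta^\pm+\varepsilon^\pm)$. These vectors are integrable by (F2), and $f$ has an affine minorant, so the expectations below exist. Convexity and (F2) give
\begin{equation}\label{eq:mid}
\begin{aligned}
f(y^+-y^-)&\le\tfrac12f(2y^+)+\tfrac12f(-2y^-),\\
\Ex f(\pm2y^\pm)&\le4\KL(\Gb^\pm\Vert\Gb)+\Upsilon(f).
\end{aligned}
\end{equation}
Together they prove~\eqref{eq:convex}. The function $f(y)=y^\top s(\Ex\tau)$ has $\Upsilon(f)=Q(\Ex\tau)$ and $\Ex f(s(\tau))=2Q(\Ex\tau)$, which gives the first inequality of~\eqref{eq:chain}. The last one follows from (a).
\end{proof}

\subsection{One statistic collects the evidence}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
For $t\in[0,m]$ and $y\in\R^m$, let
\[
V(t,y)=4\log\Ex\exp\Big(\tfrac14f\big(y+2W^{[m]}-2W^{[t]}\big)\Big).
\]
Then $V(0,0)=\Upsilon(f)$ and $V(m,\cdot)=f$. The gradient of $V$ in $y$ is a weighted mean of $\nabla f$. Its Hessian is a weighted mean of $\nabla^2f$ plus a quarter of the weighted covariance of $\nabla f$. So both are bounded, and $V(t,\cdot)$ is convex. On $(j-1,j)$, the heat equation for $e^{V/4}$ reads
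\[
\partial_tV+2\partial_j^2V+\tfrac12(\partial_jV)^2=0 .
\]
For $t\in[j-1,j)$, put $\mu_t(X)=\partial_jV(t,X^{[t]})$. By It\^o's formula, every continuous semimartingale $X$ with quadratic variation $4t$ satisfies
\begin{equation}\label{eq:ito}
dV(t,X^{[t]})=\mu_t(X)\,dX_t-\tfrac12\mu_t(X)^2\,dt .
\end{equation}
The defender forms~\eqref{eq:embed} and solves $X=2\tW-\int\mu(X)$. The functional $\mu_t$ is bounded, causal and Lipschitz, so Picard iteration gives a unique solution, adapted to $\tW$. With $\mu=\mu(X)$, define
\[
\Lambda_t=\int_0^t\mu\,d\tW-\frac12\int_0^t\mu^2 .
\]
Without attack, $e^{\Lambda_t}$ is a martingale of mean one. By~\eqref{eq:ito},
\begin{equation}\label{eq:VX}
V(t,X^{[t]})=\Upsilon(f)+2\Lambda_t-\frac12\int_0^t\mu^2 ,
\end{equation}
which also defines $\Lambda_t$ path by path, whatever the attack.

For the analysis, let $X'=-2W+\int\mu$ and $\mu'=\mu(X')$. By~\eqref{eq:ito},
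\[
V(t,X'^{[t]})=\Upsilon(f)-2\int_0^t\mu'\,dW+\int_0^t\big(\mu\mu'-\tfrac12\mu'^2\big).
\]
The midpoint of $X$ and $X'$ is $\tW-W$. Averaging the last two identities and using convexity gives
\begin{multline}\label{eq:path}
V\big(t,(\tW-W)^{[t]}\big)\le\Upsilon(f)+\Lambda_t\\
-\int_0^t\mu'\,dW-\frac14\int_0^t(\mu-\mu')^2 .
\end{multline}
Since $\mu'$ is bounded, the stochastic integral has mean zero. Take expectations at $t=m$, with $\Lambda=\Lambda_m$.
\end{proof}

\subsection{The bound is exact in long windows}\label{sec:long}

By \emph{long windows} we mean that $N\to\infty$ while the model, the design and $\Delta$ stay fixed. Let
\[
\tb=T_s\sqrt{Nq_d}/f_0 ,
\]
the bias that the accumulated load can imitate. Let $\chi^N\in C[0,1]$ interpolate linearly the values $D_k/\tb$ at the times $k/N$.

\begin{theorem}[Exact trade-off]\label{thm:exact}
Let $\Jset=\{e\}$, let $f:C[0,1]\to\R$ be convex and Lipschitz, and let $B$ be a Brownian motion on $[0,1]$. Then
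\[
\lim_{N\to\infty}\sup_\pi\big\{\Ex f(\chi^N)-\Ev(\pi)\big\}=4\log\Ex e^{f(2B)/4},
\]
whether $\pi$ ranges over the adaptive or the insider attacks.
\end{theorem}

\inwords In this limit the defender sees the bias plus a Brownian motion $W$. An attacker that could report $-W$ in place of $W$ would gain the bias $-2W$ for free, and could then buy a drift on top. The theorem says that an adaptive attacker can come arbitrarily close to this, and that no insider can do better.

The proof needs an estimator of the bias. Let $e\in\Jset$. Take the reference entry of $Z$ in frame $k$, subtract the utility phase entry, add the island phase entry, and divide by $\omega_0$. Call the result $\hat D_k$. By~\eqref{eq:isl}, $\theta_{g,k}+2\pi T_g\nu_{g,k}$ has the increments $2\pi T_s(u_k+d_k)$. Once the commands are removed, the island frequency has bounded variance, since $\rho<1$. Hence, for $0\le k<N$,
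\begin{equation}\label{eq:Dhat}
\hat D_k=D_k+\frac{T_s}{f_0}\sum_{l=0}^{k-1}d_l+\varrho_k ,
\end{equation}
where the $\varrho_k$ are centered Gaussian variables of bounded variance that do not depend on the attack. In particular, $\Ex\max_k\varrho_k^2=O(\log N)$.

\begin{lemma}[Limits of attacks]\label{lem:limit}
Let $e\in\Jset$.
\begin{enumerate}
\item[(a)] For some constant $C$, every $N$ and every insider attack satisfy $\Ex\|\chi^N\|^2\le C(1+\Ev(\pi))$.
\item[(b)] Let $\pi_N$ be insider attacks with $\Ev(\pi_N)\to\bar E<\infty$ along some sequence $N\to\infty$. Along a subsequence, $\chi^N$ converges in law to a process $\chi$. This limit is adapted to a filtration that carries a Brownian motion $W$ with $\Hs(W+\chi)\le\bar E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tW^N$ interpolate $\hat D_k/\tb$, with $\hat D_N=\hat D_{N-1}$. Let $W^N$ interpolate $(Nq_d)^{-1/2}\sum_{l=0}^{k-1}d_l$. By~\eqref{eq:Dhat} and~\eqref{eq:rate}, uniformly over attacks,
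\begin{equation}\label{eq:close}
\Ex\|\tW^N-W^N-\chi^N\|^2\to0 .
\end{equation}
Without attack, $\tW^N$ is a centered Gaussian process with bounded $\Ex\|\tW^N\|^2$, and it converges in law to Brownian motion. By (F1), the law of $\tW^N$ under $\pi$ diverges from its law without attack by at most $\Ev(\pi)$.

(a) Fernique's theorem gives $c>0$ with $\sup_N\Ex^0\exp(c\|\tW^N\|^2)<\infty$. Apply (F2) and then~\eqref{eq:close}.

(b) The second bound in (F2) carries the tightness of $\tW^N$ from $\Pb^0$ to $\Pb^{\pi_N}$. By~\eqref{eq:close}, along a subsequence $(\chi^N,W^N,\tW^N)$ converges in law to some $(\chi,W,W+\chi)$, where $W$ has Wiener law. Lower semicontinuity gives $\Hs(W+\chi)\le\bar E$. Let $t<t'$. For large $N$, the increments of $W^N$ after $t'$ are independent of $(\chi^N,W^N)$ on $[0,t]$, because an insider does not know future loads. Independence passes to the limit. Letting $t'\downarrow t$ shows that $W$ is a Brownian motion for the filtration of $(\chi,W)$.
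\end{proof}

We build the matching attacks in a scalar model first. A \emph{step attack} on $[0,T]$ has a grid $0=t_0<\dots<t_n=T$, a seed $S$ and an independent Brownian motion $W$. It is a continuous path $\chi$ with $\chi_0=0$, whose slope on $(t_{j-1},t_j)$ is a square-integrable Borel function of $(S,W_{t_1},\dots,W_{t_{j-1}})$. Let $y=(W_{t_j}+\chi_{t_j})_{j=1}^n$. The evidence $\Ev(\chi)$ is the divergence of the law of $y$ from that of $(W_{t_j})_{j=1}^n$. The proof of Theorem~\ref{thm:main}(a) gives
\begin{equation}\label{eq:step}
\Ev(\chi)=\frac12\Ex\int_0^T\dot\chi^2-I(S;y).
\end{equation}

\begin{lemma}[Mirror]\label{lem:mirror}
Let $\mu$ be a drift in the filtration of a Brownian motion $B$ on $[0,T]$, and let $\epsilon>0$. There are a step attack $\chi$ with bounded slopes and a copy $X$ of $2B+\int\mu$ on the same space such that
\[
\Ev(\chi)\le\frac12\Ex\int_0^T\mu^2+\epsilon,\qquad\Ex\|\chi-X\|^2\le\epsilon .
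\]
\end{lemma}

\begin{proof}
By Brownian scaling, let $T=1$. Consider bounded drifts that are constant on each cell of a dyadic grid and depend only on the grid values of $B$ up to the start of that cell. They are dense in $L^2$ among the drifts of $B$, so we may assume that $\mu$ is one of them. It keeps this form on every finer dyadic grid $\{j/n\}$. Write $\mu_j$ for its value on cell $j$.

Let $\xi_j=\sqrt n(W_{j/n}-W_{(j-1)/n})$, $\kappa=n^{-1/3}$ and $c=\sqrt{1-\kappa^2}$. Take the seed $\varsigma_1\sim\N(0,1)$, and run the all-pass filter
\[
\tilde\xi_j=c\,\xi_j-\kappa\varsigma_j,\qquad\varsigma_{j+1}=c\,\varsigma_j+\kappa\xi_j .
\]
Each step is a rotation, so by induction $\tilde\xi_1,\dots,\tilde\xi_j,\varsigma_{j+1}$ are independent and standard normal. Realize $B$ with the increments $\tilde\xi_j/\sqrt n$ and independent bridges. Give $\chi$ the slope $\mu_j-\sqrt n\,\kappa\varsigma_j/c$ on cell $j$. This slope depends only on $\varsigma_1,\xi_1,\dots,\xi_{j-1}$, so $\chi$ is a step attack.

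\emph{Evidence.} The increment of $W+\chi$ on cell $j$, times $\sqrt n$, is $\tilde\xi_j/c+\mu_j/\sqrt n$. The earlier increments and $\tilde\xi_1,\dots,\tilde\xi_{j-1}$ determine each other. Given them, this variable is $\N(\mu_j/\sqrt n,c^{-2})$. By the chain rule,
\[
\Ev(\chi)-\frac12\Ex\int_0^1\mu^2=\frac n2\big(c^{-2}-1-\log c^{-2}\big)\le\frac{n\kappa^4}{4c^4}\to0 .
\]

\emph{Bias.} The filter gives $c\,\varsigma_{l+1}-\varsigma_l=\kappa\tilde\xi_l$. Summing over $l\le j$ and using $\kappa^2=(1-c)(1+c)$,
\[
\chi_{j/n}=\int_0^{j/n}\mu+\Big(1+\frac1c\Big)B_{j/n}-\frac{(1+c)(\varsigma_{j+1}-\varsigma_1)}{\kappa\sqrt n}.
\]
Here $\kappa\sqrt n=n^{1/6}$ and $\Ex\max_j\varsigma_j^2=O(\log n)$. Hence $\Ex\|\chi-X\|^2\to0$.

Finally, fix a large $n$ and clip the slopes at a level tending to infinity. The clipped paths converge to $\chi$ almost surely and in $L^2$. By~\eqref{eq:step} and the lower semicontinuity of $I$, the upper limit of their evidence is at most $\Ev(\chi)$.
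\end{proof}

\begin{lemma}[Implementation on the island]\label{lem:impl}
Let $\Jset=\{e\}$, and let $\chi$ be a step attack on $[0,1]$ with bounded slopes. For large $N$ there are adaptive attacks $\pi_N$ such that $\limsup\Ev(\pi_N)\le\Ev(\chi)$, and the paths $\chi^N$ are uniformly bounded and converge in law to $\chi$. If $|\chi_1|=a$ for every input, then $|D_N|=a\tb$.
\end{lemma}

\begin{proof}
\emph{The attack.} Leave $\tau_r=0$, and let $k_j=\lfloor t_j(N-1)\rfloor$. After frame $k_j$, the attacker knows $U_j=(\hat D_{k_j}-D_{k_j})/\tb$, for $j\ge1$. It feeds $U_j$ to the rules of the step attack in place of $W_{t_j}$, and obtains values $\chi'_j$ in place of $\chi_{t_j}$. It sets
\[
D_{k_j}=D_{k_j+1}=\tb\,\chi'_j
\]
and interpolates linearly between frames $k_{j-1}+1$ and $k_j$. The value $\chi'_j$ is first needed for $D_{k_{j-1}+2}$, which may depend on the record through frame $k_{j-1}$. The attack is therefore adaptive. Its steps are $O(N^{-1/2})$, so~\eqref{eq:rate} holds for large $N$. Also $D_N=\tb\chi'_n$.

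By~\eqref{eq:Dhat}, $U$ is a centered Gaussian vector independent of $S$. Its covariance tends to the nonsingular covariance of $(W_{t_j})_{j\ge1}$, so its law converges in total variation. Hence $(S,\chi',U+\chi')$ converges in total variation to $(S,(\chi_{t_j})_j,y)$, and $\chi^N\to\chi$ in law. The vector $U+\chi'=(\hat D_{k_j}/\tb)_j$ is a function of the record, so (F1) gives
\begin{equation}\label{eq:info}
\liminf I(S;\Yall)\ge I(S;y).
\end{equation}

\emph{Its cost.} We claim that, for a constant $C$, every profile with $\tau_r=0$ satisfies
\begin{multline}\label{eq:cost}
\sqrt{2Q(\tau)}\le\frac1{\tb}\Big(N\sum_{k=0}^{N-1}(D_{k+1}-D_k)^2\Big)^{1/2}\\
+C\sum_{k=0}^{N-1}|\gamma_{g,k}-\gamma_{g,k-1}| .
\end{multline}
The island signature $p_k=-(\omega_0\tau_{g,k},f_0\gamma_{g,k})^\top$ has $p_{-1}=0$. By~\eqref{eq:isl},
\[
p_k=A_gp_{k-1}-b_gf_0\gamma_{g,k-1}-\big(0,\,f_0(\gamma_{g,k}-\gamma_{g,k-1})\big)^\top .
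\]
So the loads $d_k=-f_0\gamma_{g,k}$ explain all of it except the impulses in the last term. These loads account for the first term of~\eqref{eq:cost}. Since $\det(b_g,A_gb_g)=-2\pi T_s(1-\rho)^2\ne0$, two extra loads in frames $k$ and $k+1$ reproduce the effect of the impulse of frame $k$ from frame $k+2$ on. The extra loads, and the misfit in those two frames, are proportional to the impulse. Now~\eqref{eq:pz} and the triangle inequality give~\eqref{eq:cost}.

For our attack, the last sum in~\eqref{eq:cost} has a bounded number of nonzero terms, each $O(N^{-1/2})$. Hence $\limsup\Ex Q(\tau)\le\frac12\Ex\int_0^1\dot\chi^2$. Combine this with Theorem~\ref{thm:main}(a), \eqref{eq:info} and~\eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By (F5) and Lemmas~\ref{lem:mirror} and~\ref{lem:impl}, the lower limit over adaptive attacks is at least the stated value.

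Conversely, Lemma~\ref{lem:limit}(a) gives $\Ex f(\chi^N)\le C'\sqrt{1+\Ev(\pi)}$ for every insider attack, while not attacking yields $f(0)$. So the supremum is finite, and attacks $\pi_N$ within $1/N$ of it have bounded evidence. Pass to a subsequence that realizes the upper limit and to which Lemma~\ref{lem:limit}(b) applies. By uniform integrability, $\Ex f(\chi^N)\to\Ex f(\chi)$. Lemma~\ref{lem:split} with $\tW=W+\chi$, followed by the two steps in~\eqref{eq:mid} on path space, gives $\Ex f(\chi)\le\bar E+4\log\Ex e^{f(2B)/4}$.
\end{proof}

\section{The Attacker's Best Response}\label{sec:attacker}

Let $\Tset\subseteq\{1,\dots,N\}$ be a nonempty set of frames with $2n\Delta\ge\tc$ for all $n\in\Tset$, and put
\[
\Ev_\Tset=-4\log\Big(2\sum_{n\in\Tset}e^{-\Es(n)/4}\Big).
\]
Let $\psi(E)=E-2-2\log(E/2)$ for $E\ge2$, and $\psi(E)=0$ for $0\le E\le2$. Let $\ell\in\R^{2N}$ satisfy $\ell^\top\tau=D_N$.

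\begin{theorem}[Best response]\label{thm:br}
Let $2N\Delta\ge\tc$. For every design and every adaptive attack $\pi$:
\begin{enumerate}
\item[(a)] If $D_N\ge\tc$ almost surely, then $\Ev(\pi)\ge\Es(N)$.
\item[(b)] If $\max_{n\in\Tset}|D_n|\ge\tc$ almost surely, then $\Ev(\pi)\ge\Ev_\Tset$. In particular, if $|D_N|\ge\tc$ almost surely, then
\begin{equation}\label{eq:four}
\Ev(\pi)\ge\Es(N)-4\log2 .
\end{equation}
\item[(c)] If $\Ex D_N^2\ge(\tc)^2$, then $\Ev(\pi)\ge\psi\big((\tc)^2/(2\ell^\top M^{-1}\ell)\big)$.
\end{enumerate}
\end{theorem}

\inwords With a prescribed sign, the open-loop optimum of~\cite{pz} remains optimal. With a free sign at frame $N$, feedback without a seed still saves nothing, because then $\Ev(\pi)=\Ex Q(\tau)$. A seed without feedback saves at most $\log2$: given the sign, (a) applies, and the sign carries at most $\log2$ nats. Only the two together can save $4\log2$.

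\begin{proof}
(a) The mean profile obeys~\eqref{eq:rate} and reaches $\tc$. Apply~\eqref{eq:chain}.

(b) Let $s^{(n)}\in\R^m$ be the whitened signature of the open-loop optimum for a window of $n$ frames, padded with zeros. Then $|s^{(n)}|^2=2\Es(n)$. It is the point of least norm in the convex set of $n$-frame signatures with $D_n\ge\tc$. The first-order condition and symmetry give
\begin{equation}\label{eq:near}
\pm D_n\ge\tc\ \Longrightarrow\ \pm s(\tau)^\top s^{(n)}\ge2\Es(n).
\end{equation}
Define
\begin{equation}\label{eq:Sigma}
\Sigma(y)=\sum_{n\in\Tset}\sum_\pm\exp\Big(\tfrac14\big(\Ev_\Tset-2\Es(n)\pm y^\top s^{(n)}\big)\Big).
\end{equation}
Since $\Ex\exp(\pm\xi^\top s^{(n)}/2)=e^{\Es(n)/4}$, we have $\Ex\Sigma(2\xi)=1$. So the convex function $f=4\log\Sigma$ has $\Upsilon(f)=0$. By~\eqref{eq:near}, $f(s(\tau))\ge\Ev_\Tset$ almost surely. Apply~\eqref{eq:convex}.

(c) For $c\in\R^m\setminus\{0\}$ and $\vartheta\in[0,1)$, the function $f(y)=\vartheta(c^\top y)^2/(2|c|^2)$ has $\Upsilon(f)=-2\log(1-\vartheta)$. Optimizing~\eqref{eq:convex} over $\vartheta$ gives
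\begin{equation}\label{eq:ms}
\Ev(\pi)\ge\psi\big(\Ex(c^\top s(\tau))^2/(2|c|^2)\big).
\end{equation}
Take $c=K^{-1}GM^{-1}\ell$, for which $c^\top s(\tau)=D_N$ and $|c|^2=\ell^\top M^{-1}\ell$.
\end{proof}

To see that these bounds are sharp, we scale the target with the window. By linearity, this is the same as fixing $\tc$ and shrinking $\Delta$ and all noise levels by the factor $N^{-1/2}$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\Jset=\{e\}$, $a>0$, $\tc=a\tb$ and $E=a^2/2$. As $N\to\infty$, $\Es(N)\to E$, and the following hold.
\begin{enumerate}
\item[(a)] The least evidence of adaptive attacks with $|D_N|\ge\tc$ almost surely has upper limit at most $E-4\log2+\mathcal R(E)$, where
\[
\mathcal R(E)=\inf_{q>0}\big\{2\log(1+q)-4\log\Phi\big(\sqrt{Eq/2}\big)\big\}.
\]
Moreover, $\mathcal R(E)\to0$ as $E\to\infty$, so the constant in~\eqref{eq:four} cannot be reduced.
\item[(b)] The least evidence of adaptive attacks with $\Ex D_N^2\ge(\tc)^2$ tends to $\psi(E)$.
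\item[(c)] The least evidence of insider attacks with $\max_{n\le N}|D_n|\ge\tc$ almost surely has lower limit at least $E-8\log2$.
\end{enumerate}
\end{theorem}

\inwords The attack in (a) mirrors the load for a while, lets the result choose the sign, and then ramps to the target. By (b), when $E\le2$, a root-mean-square bias of $\tc$ can be reached with vanishing evidence. By (c), a free choice of the time of success saves a bounded amount in this limit, although the number of frames grows.

\begin{proof}
Write $\hat D_{N-1}=c^\top\zeta$. By~\eqref{eq:Dhat}, $c^\top s(\tau)=D_{N-1}$ and $|c|/\tb\to1$. Also $|D_N-D_{N-1}|\le2\Delta$. The Cauchy--Schwarz inequality then gives $\liminf\Es(N)\ge E$. The island ramp $D_k=k\tc/N$ in~\eqref{eq:cost} gives $\limsup\Es(N)\le E$.

(a) Let $t=q/(1+q)$ and $J(x)=(a-|x|)^2/(2(1-t))$. Completing the square on each half-line gives
\[
\Ex e^{-J(2B_t)/4}=2\sqrt{1-t}\;e^{-a^2/8}\,\Phi\big(a\sqrt q/2\big).
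\]
Minus four times its logarithm is
\[
E-4\log2+2\log(1+q)-4\log\Phi\big(\sqrt{Eq/2}\big).
\]
By (F5), this number is the infimum of $\Ex[\frac12\int_0^t\mu^2+J(2B_t+\int_0^t\mu)]$. By Lemma~\ref{lem:mirror}, some step attack on $[0,t]$ with bounded slopes has $\Ev(\chi)+\Ex J(\chi_t)$ at most any given $\epsilon$ above it. Append one cell on which $\chi$ moves linearly to the nearer of $\pm a$ at time $1$. This adds $\Ex J(\chi_t)$ to the first term of~\eqref{eq:step} and cannot decrease the mutual information. Lemma~\ref{lem:impl} gives the bound. The choice $q=E^{-1/2}$ shows $\mathcal R(E)\to0$.

(b) The lower bound is~\eqref{eq:ms} with the vector $c$ above. For the upper bound, let $E'>\max\{E,2\}$, $\vartheta=1-2/E'$ and
\[
\mu_t=\int_0^t\frac{2\vartheta\,dB_x}{1-\vartheta(1-x)} .
\]
Then $2B_1+\int_0^1\mu=\int_0^12\,dB_x/(1-\vartheta(1-x))$, whose variance is $4/(1-\vartheta)=2E'>a^2$. Moreover,
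\[
\frac12\Ex\int_0^1\mu^2=2\int_0^\vartheta\frac{x\,dx}{(1-x)^2}=\psi(E').
\]
Apply Lemmas~\ref{lem:mirror} and~\ref{lem:impl}, and let $E'\downarrow\max\{E,2\}$.

(c) Apply Theorem~\ref{thm:exact} to $f=a\|\cdot\|$, for which $f(\chi^N)\ge a^2$. By the reflection principle, $\Ex e^{a\|B\|/2}\le2\Ex e^{a|B_1|/2}\le4e^{a^2/8}$.
\end{proof}

\subsection{What evidence buys}

\begin{proposition}[Detection]\label{prop:detect}
Let $2N\Delta\ge\tc$ and $\alpha\in(0,\frac12)$, and fix any design.
\begin{enumerate}
\item[(a)] One test with false-alarm probability $\alpha$ detects every insider attack that has $D_N\ge\tc$ almost surely, with probability at least $\Phi(\sqrt{2\Es(N)}-z_{1-\alpha})$. No test of that level guarantees more.
\item[(b)] Let $b=\log(16/\alpha)$, and suppose that $\Ev_\Tset>b$. There is a randomized sequential detector with false-alarm probability at most $\alpha$ over the window and the following property. Under every adaptive attack, the probability that $|D_n|\ge\tc$ for some $n\in\Tset$ with no alarm in frames $0,\dots,n-1$ is at most
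\[
\exp\big(-\tfrac12(\sqrt{\Ev_\Tset}-\sqrt b)^2\big).
\]
\end{enumerate}
\end{proposition}

Part (a) is Burnashev's test~\cite{burnashev}. We record it because it supplies the composite test that~\cite{pz} asks for when the sign and the frame are fixed. Part (b) needs neither, and it does not assume that the attack succeeds with probability one.

\begin{proof}
(a) Raise the alarm if $\zeta^\top s^{(N)}>|s^{(N)}|z_{1-\alpha}$. By~\eqref{eq:near}, $\zeta^\top s^{(N)}\ge\xi^\top s^{(N)}+|s^{(N)}|^2$ almost surely, which gives the power. By the Neyman--Pearson lemma, no test does better against the open-loop optimum.

(b) Run the statistic $\Lambda_t$ of Theorem~\ref{thm:main}(d) for $f=4\log(1+\Sigma)$, with $\Sigma$ from~\eqref{eq:Sigma}. This $f$ is convex with bounded first and second derivatives, $\Upsilon(f)=\log16$, and $V\ge0$. Raise the alarm at the end of the first frame at which $\Lambda_t\ge\log(1/\alpha)$. The maximal inequality for the martingale $e^{\Lambda_t}$ bounds the false-alarm probability by $\alpha$.

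On the event in question, let $t=n(4+|\Jset|)$, so that $\Upsilon(f)+\Lambda_t\le b$. The vector $s^{(n)}$ vanishes beyond entry $t$. By~\eqref{eq:near}, the left side of~\eqref{eq:path} is therefore at least $\Ev_\Tset$. From~\eqref{eq:path}, and from~\eqref{eq:VX} with $V\ge0$, we get
\[
-\int_0^t\mu'\,dW\ge\Ev_\Tset-b+\frac14\int_0^t(\mu-\mu')^2,\qquad\int_0^t\mu^2\le4b .
\]
For $\vartheta\in(0,\frac12)$, minimizing over $\mu'$ shows
\[
\frac\vartheta4(\mu-\mu')^2-\frac{\vartheta^2}2\mu'^2\ge-\frac{\vartheta^2\mu^2}{2(1-2\vartheta)} .
\]
Hence the mean-one martingale $\exp(-\vartheta\int\mu'\,dW-\frac12\vartheta^2\int\mu'^2)$ reaches the level $\exp(\vartheta\Ev_\Tset-\vartheta b/(1-2\vartheta))$ on that event. Apply the maximal inequality with $1-2\vartheta=\sqrt{b/\Ev_\Tset}$.
\end{proof}

\section{The Defender's Design}\label{sec:design}

By Theorem~\ref{thm:br}(a), every design keeps its value when the sign is prescribed. The saddle point of~\cite[Thm.~3]{pz} is thus also a saddle point against adaptive attacks. With a free sign, an island oscillator gains a use that the open-loop evidence does not show.

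\begin{theorem}[An island oscillator removes the gain from feedback]\label{thm:hold}
Let $\{e,g\}\subseteq\Jset$, with any fixed $\sigma_g>0$. Let $a>0$, $\tc=a\tb$ and $E=a^2/2$. As $N\to\infty$, $\Es(N)\to E$, and the least evidence of insider attacks with $\max_{n\le N}|D_n|\ge\tc$ almost surely tends to
\begin{equation}\label{eq:cosh}
\Ex\log\cosh(a^2+aB_1)-E\ \ge\ E-\log2 ,
\end{equation}
where $B_1\sim\N(0,1)$. A ramp with a random sign and no feedback attains this limit.
\end{theorem}

\inwords In long windows the oscillator adds nothing to the open-loop evidence, since it can blame a slow ramp on its own offset. It does see every bend in the profile, however, and the mirror needs bends. The attacker must choose its slope before it has seen the load.

\begin{proof}
\emph{Upper bound.} For the island ramp $D_k=\pm k\tc/N$, add the offset $\delta_g=\gamma_{g,0}$ to the explanation behind~\eqref{eq:cost}. This explains the holdover readings at a cost $O(1/N)$. The lower bound on $\Es(N)$ in the proof of Theorem~\ref{thm:sharp} needs only $e\in\Jset$. So both $Q(\tau)$ and $\Es(N)$ tend to $E$. Let the sign be a uniform seed $S\in\{\pm1\}$. By~\eqref{eq:Dhat}, $(S,\hat D_{N-1}/\tb)$ converges in law to $(S,aS+B_1)$. By Theorem~\ref{thm:main}(a) and (F1), the upper limit of the evidence is at most $E-I(S;aS+B_1)$. This is the divergence of $aS+B_1$ from $\N(0,1)$. The likelihood ratio is $e^{-E}\cosh(ay)$, which gives the left side of~\eqref{eq:cosh}.

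\emph{Lower bound.} Take successful attacks whose evidence converges to the lower limit $\bar E$, and a limit $(\chi,W)$ from Lemma~\ref{lem:limit}(b). Consider the reference reading minus the utility phase report, divided by $\omega_0$, and the statistic $o_{g,k}-\frac k{N-1}o_{g,N-1}$. Up to centered Gaussian noises of bounded variance, they equal $\tau_{r,k}$ and $\tau_{g,k}-\frac k{N-1}\tau_{g,N-1}$. Without attack, their largest absolute values over $k$ are $o(\tb)$ in probability. By (F2), the same holds under attacks of bounded evidence. Hence $\chi_t=t\chi_1$. Since $\|\chi^N\|\ge a$, we have $|\chi_1|\ge a$ almost surely.

For every $t>0$, $\chi_1=\chi_t/t$ is independent of $W_1-W_t$. So $\chi_1$ is independent of $W_1$. By (F2),
\[
\bar E\ge\Ex\log\cosh\big(a(\chi_1+W_1)\big)-E .
\]
The function $x\mapsto\Ex\log\cosh(a(x+W_1))$ is even and convex, so over $|x|\ge a$ it is least at $x=a$. This proves the limit. The inequality in~\eqref{eq:cosh} follows from $\log\cosh x\ge x-\log2$.
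\end{proof}

\section{Case Study: A 50\,Hz Island}\label{sec:case}

\emph{Setup.} We take the parameters of~\cite{pz}: $f_0=50$\,Hz, $T_s=20$\,ms, $q_d=10^{-6}$\,Hz$^2$, $\sigma_o=20$\,ns, $\Delta=4\times10^{-7}$\,s and $\tc=0.556$\,ms. The offset spreads are $3.236\times10^{-7}$ for a temperature-compensated oscillator (TCXO) and $3.236\times10^{-9}$ for an oven-controlled one (OCXO). The evidence threshold is $h_Z=\frac12z_{0.999}^2=4.77$ nats.

\emph{Certified audit periods.} For two holdover checks and $T=NT_s$, Lemma~3 and Theorem~4 of~\cite{pz} give
\[
\Es(N)\ge\frac{(\tc-2\Delta)^2}{2(V_r+V_g)},
\]
where $V_r=\sigma_r^2T^2+\sigma_o^2$ and, with their constant $N_g\approx136$,
\[
\frac1{V_g}=\frac1{\sigma_g^2T^2+\sigma_o^2}+\frac{f_0^2}{T_s^2q_d(N-1+N_g)} .
\]
This bound decreases with $N$. By~\eqref{eq:four}, it suffices to keep it above $h_Z+4\log2=7.55$. Table~\ref{tab:audit} gives the resulting periods, rounded down. For each fixed frame within such a period, every adaptive attack that makes that frame unsafe with probability one leaves at least $h_Z$ nats.

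\begin{table}[t]
\caption{Audit periods certified at the threshold $h_Z$}\label{tab:audit}
\centering\footnotesize
\begin{tabular}{@{}llrr@{}}
\toprule
Utility & Island & Open loop~\cite{pz} & Adaptive, either sign\\
\midrule
TCXO & TCXO & 8.7\,min & 6.8\,min\\
TCXO & OCXO & 9.2\,min & 7.3\,min\\
OCXO & TCXO & 68\,min & 43\,min\\
OCXO & OCXO & 11.0\,h & 8.7\,h\\
\bottomrule
\end{tabular}
\end{table}

\emph{Why a margin is needed.} Consider long windows with $E=h_Z$ and the reference alone. Theorem~\ref{thm:sharp}(a) with $q=0.4$ gives attacks that always succeed and leave at most $3.40$ nats in the limit, against the open-loop value $4.77$. The lower bound~\eqref{eq:four} is $2.00$. With an island oscillator added, Theorem~\ref{thm:hold} guarantees at least $4.08$.

\section{Conclusion}

We extended the explanation theorem of~\cite{pz} to attackers that read the record and randomize in secret. The signature of such an attack splits into two explanations, each with at most a quarter of the evidence. The resulting bound on convex damage is exact in long windows with a trusted reference alone, and for smooth damage one statistic collects the guaranteed evidence.

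Two lessons follow within the model. \emph{Add a margin:} $4\log2$ nats make an open-loop certificate for a given frame valid against adaptive attacks of either sign, and no smaller margin works for all designs. \emph{Keep the oscillator:} in long windows with a reference, any island oscillator reduces the margin needed to $\log2$.

Several limits remain. In finite windows, Theorem~\ref{thm:main} covers attackers that see the record, and not insiders. Exactness is proved only in long windows with a reference. Without an island oscillator, the free-sign value at a fixed $E$ is bracketed rather than computed. The guarantee of the sequential detector needs $\Ev_\Tset>\log(16/\alpha)$, which is more than the threshold $h_Z$, and we do not claim that it is minimax.

\end{document}
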